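# Distributed State Estimation for Uncertain Observable Nonlinear Systems with a Finite and Near-Optimal Number of Broadcasts

Claude

*Autonomous unpublished manuscript*

**Abstract**—The total communication needed by a sensor network to track an unknown nonlinear system for all time is studied. The state is bounded and $n$-dimensional, and the vector field has $s$ bounded derivatives. The agents measure the state jointly but not individually. Each agent could observe the state, with a known gain, if the vector field were known, a property that holds with some gain for almost every smooth system. For disturbances below a small multiple of $\varepsilon$, an event-triggered observer is developed that keeps every error below $\varepsilon$ after a fixed initial interval and makes only finitely many broadcasts over the infinite horizon. Up to logarithmic factors, their number is at most $\varepsilon^{-p}$, where $p=\max\{(n-1)/s,\,n/(s+1)\}$. When the class of systems is large enough, no deterministic observer has a smaller worst-case exponent, whatever its packets contain. For Lipschitz dynamics and outputs of dimension at most $n-2$, a second observer attains the optimal order $\varepsilon^{-(n-1)}$ in total bits. If the gain is unknown, any unbounded bit budget gives convergence in the absence of disturbances, but stopping altogether can be impossible.

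## I. Introduction

A wireless sensor network performs distributed state estimation when each of its agents reconstructs the full state of a process from a partial measurement and from the messages of its neighbors. Since transmissions drain batteries and occupy a shared medium, they are commonly scheduled by an event trigger. When the process is uncertain, one expects that learning its dynamics should reduce the need to transmit.

In [1], Zegers, Sun, Chowdhary, and Dixon combined an event-triggered distributed observer with a deep neural network (DNN). They proved that the error is uniformly ultimately bounded and that broadcasts are separated by a positive dwell time. Their simulations show that training reduces the error without changing the broadcast rate, and they leave the trade-off between triggering and reconstruction as an open direction. Later distributed observers for unknown dynamics use neural interval estimates [2] or Gaussian processes [3]. Event-triggered learning [4] lowers the transmission rate by refitting a model, and [5] collects training data for a controller whenever the model is too uncertain.

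While these results provide error guarantees or empirical savings, they do not say how much communication learning can remove, or whether a network can ever stop transmitting. Data-rate theory suggests that it cannot: a remote observer with no sensor of its own needs a positive bit rate to follow a chaotic system [6]. For learning-based linear quadratic control, the number of bits needed for optimal regret still grows logarithmically with the horizon [7].

An agent in a sensor network, however, has a sensor. For typical dynamics, a window of one output determines the state [8]–[10]. Observers that exploit this fact can be trained from a given set of full-state data [11]–[13]. In a network, such data must be paid for with messages. An agent cannot do without them, because its output is unaffected by any change of the coordinates it does not measure. The agents must therefore decide online when data are needed, without knowing whether the trajectory will enter a new region later.

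Motivated by [1] and by learners that recognize their own uncertainty [14], [15], this paper determines the total cost of that process. The state is assumed bounded, the sensors cover it jointly, each agent satisfies an observability inequality with a known gain, and the disturbance is at most a small multiple of the tolerance $\varepsilon$. Under these conditions, finitely many broadcasts keep the error below $\varepsilon$ forever. No excitation is needed, and the motion may be chaotic. For vector fields with $s$ bounded derivatives, the number of broadcasts is at most $\varepsilon^{-p}$ up to logarithmic factors, where

$$p\triangleq\max\left\{\frac{n-1}{s},\ \frac{n}{s+1}\right\}.\tag{1}$$

A lower bound shows that this exponent is optimal for deterministic observers once the bounds defining the class are large enough. It is smaller than the exponent $n/s$ associated with approximating the vector field itself [16], and it changes form at $s=n-1$. In the Lipschitz case with outputs of dimension at most $n-2$, the optimal order is attained in bits, with no logarithmic loss. Knowledge of the gain is shown to be what makes stopping possible. The observability hypothesis is additional to those of [1], but it holds for almost every smooth system.

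Section II fixes notation, and Sections III and IV state the model and the objective. Section V constructs the observers, and Section VI proves the upper and lower bounds. Section VII examines the observability hypothesis, and Section VIII concludes.

## II. Preliminaries

### A. Notation

The Euclidean norm and its induced norms are written $\|\cdot\|$, and the maximum norm on $\mathbb R^m$ is written $|\cdot|$. The flow of a vector field $g$ is $\varphi^g_t$. The $k$-torus is $\mathbb T^k\triangleq\mathbb R^k/\mathbb Z^k$. A *constant* is a positive number that depends only on the dimensions, the graph, the output matrices, and the quantities $s,L,T,\Gamma,\mathcal D$ of Section III. The relation $a\lesssim b$ means that $a$ is at most a constant times $b$.

### B. Graphs

Let $\mathcal G\triangleq(\mathcal V,\mathcal E)$ be a fixed undirected graph on $\mathcal V\triangleq\{1,\dots,N\}$. A *broadcast* delivers one packet from an agent to all of its neighbors. An agent *announces* a packet by having it relayed along a spanning tree. On a connected graph, an announcement reaches every agent with at most $N$ broadcasts.

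## III. System Dynamics and Network Topology

As in [1], the system and the measurement of agent $i\in\mathcal V$ are

$$\dot x_0(t)=f(x_0(t))+d(t),\qquad y_i(t)=C_ix_0(t).\tag{2}$$

Here $x_0(t)\in\mathbb R^n$, the vector field $f$ and the disturbance $d$ are unknown, and the nonzero matrices $C_i\in\mathbb R^{m\times n}$ are known, with $1\le m<n$. The outputs are scaled so that $|C_i\xi|\le\|\xi\|$. Communication, including relaying, is instantaneous and lossless.

**Assumption 1.** For an integer $s\ge1$, the derivatives of $f$ of orders $0,\dots,s-1$ are bounded by $L$ and are $L$-Lipschitz on $\mathbb R^n$.

**Assumption 2.** The disturbance is continuous, and $\|d(t)\|\le d_{\max}$ for all $t\geq0$.

**Assumption 3.** The graph $\mathcal G$ is connected.

**Assumption 4.** The state remains in a compact set $\mathcal D\subset\mathbb R^n$.

**Assumption 5.** The matrix obtained by stacking $C_1,\dots,C_N$ has rank $n$.

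**Assumption 6.** For some $T,\Gamma>0$, all $i\in\mathcal V$, and all $\xi,\xi'\in\mathcal D$,

$$\|\xi-\xi'\|\le\Gamma\max_{t\in[0,T]}\big|C_i\varphi^f_t(\xi)-C_i\varphi^f_t(\xi')\big|.\tag{3}$$

Any locally Lipschitz field satisfies Assumption 1 with $s=1$ after a cutoff outside a neighborhood of $\mathcal D$. Assumption 5 is the coverage condition of [1]. Without it, a translation of the whole system along a common null vector would be invisible to the network. Let $C^\dagger$ be a left inverse of the stacked matrix, and fix $\kappa\ge1$ such that $\|C^\dagger(w_1,\dots,w_N)\|\le\kappa\max_i|w_i|$.

Let $\mathcal F$ denote the set of all vector fields that satisfy Assumptions 1 and 6 with the given $s,L,T,\Gamma,\mathcal D$.

## IV. Objective

An *observer* is a deterministic rule by which each agent chooses its broadcasts and its estimate $\hat x_i(t)$. These choices may depend on the agent's own past output and on the times and contents of the packets it has received. A bounded time interval may contain only finitely many broadcasts. Unless stated otherwise, the rule may use $\mathcal F$, but not $f$, $d$, or $x_0(0)$.

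Let $e_i(t)\triangleq\hat x_i(t)-x_0(t)$. Given $\varepsilon>0$, the objective is to ensure

$$\|e_i(t)\|\le\varepsilon\qquad\forall t\ge T,\ \forall i\in\mathcal V,\tag{4}$$

while minimizing the total number of broadcasts on $[0,\infty)$. Condition (4) is stronger than an ultimate bound, since it must also hold while the agents are learning.

## V. Observer Development

Both observers use a disturbance allowance $\delta\triangleq c_0\varepsilon$, where $c_0$ is a small constant fixed in the analysis. Throughout, $\varepsilon$ is small enough that $\delta\le\min\{1,T\}$. When $d_{\max}\le\delta$, the speed of $x_0$ is at most $L+1$.

### A. Observer Triggered by Model Uncertainty

The first observer applies set-membership learning [17] to shared input-output data. Let $h\triangleq T/\lceil T/\delta\rceil\le\delta$, and call the multiples of $h$ *ticks*. Events occur only at ticks $t\geq T$.

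At an event at time $t$, every agent announces its outputs at the ticks in $[t-T,t]$, rounded to within $\delta h/\kappa$. Applying $C^\dagger$ gives common samples $\bar x_l$ with $\|\bar x_l-x_0(lh)\|\le\delta h$. A model $g\in\mathcal F$ is *consistent* if

$$\left\|g(\bar x_l)-\frac{\bar x_{l+1}-\bar x_l}{h}\right\|\le b\delta,\qquad b\triangleq(L+2)^2,\tag{5}$$

for every pair of consecutive samples in every window announced so far.

At a tick $t\ge T$, agent $i$ forms the set $\mathcal X_i(t)$ of endpoints $z(t)$ of all continuously differentiable curves $z:[t-T,t]\to\mathcal D$ that satisfy

$$C_iz=y_i,\qquad\|\dot z-g(z)\|\le\delta\tag{6}$$

for some consistent $g$. The agent calls an event, by an announcement, if

$$\operatorname{diam}\mathcal X_i(t)>\varepsilon/2.\tag{7}$$

If an event is called, every agent takes the newest common sample as its estimate. Otherwise, agent $i$ takes any point of $\mathcal X_i(t)$. Estimates are held until the next tick.

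**Remark 1.** Trigger (7) is evaluated by the agent that needs information. A sender cannot reproduce the estimate of a silent neighbor, because that estimate depends on the neighbor's own measurements. No claim is made that $\mathcal X_i(t)$ can be computed efficiently.

### B. Bit-Efficient Observer for Lipschitz Dynamics

The second observer replaces the search over models by a nearest-neighbor search, as in the method of analogues [18]. Each new piece of trajectory is encoded relative to an earlier piece, in a hierarchy similar to a cover tree [19]. The set $\mathcal D$ enters only through the radius of a ball containing it.

Let $r\triangleq c_1\varepsilon$ for a small constant $c_1$, let $\gamma\triangleq2^{-1/4}$, and define

$$S_j\triangleq\gamma^jT,\qquad T_j\triangleq S_0+\dots+S_j<7T,\qquad R_j\triangleq14\kappa2^jr.$$

Let $J$ be the least positive integer for which $R_J$ is at least one plus twice the diameter of that ball.

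The agents maintain a common list of *records*. Record $k$ has a center $t_k$, a level $j\in\{0,\dots,J\}$, and an approximation of all outputs on $[t_k-T_j,t_k+T_j]$. Applying $C^\dagger$ gives a state approximation $\tilde x_k$. For any $l\geq0$, the *$l$-core* of record $k$ is $[t_k-S_l,t_k+S_l]$.

To *stream* a $\Lambda$-Lipschitz signal with step $q$, an agent samples it with period $q/\Lambda$, rounds to multiples of $q$, and announces the first sample followed by the increments. Each increment takes a bounded number of bits, and holding the last sample reproduces the signal to within $2q$.

*Initialization.* On $[0,16T]$, every agent streams $y_i$ with step $\gamma^Jr$ and uses the result as its estimate. This produces record $0$, with center $8T$ and level $J$.

*Silent mode.* Agent $i$ computes

$$\mu_i(t)\triangleq\min_{t'}\ \max_{\tau\in[0,T]}|y_i(t-\tau)-y_i(t'-\tau)|,\tag{8}$$

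where $t'$ ranges over the $0$-cores of all records. Its estimate is the recorded state at a minimizer. It calls an event as soon as $\mu_i(t)\ge r$.

*Event at time $t_k$.* The agents perform three steps.

1. Agent $i$ announces the integer vector $\lfloor y_i(t_k)/r\rfloor$ modulo a fixed integer greater than $2/c_1+2$. Each agent resolves the ambiguity with its current estimate. All obtain a common point $\bar x$ within $\kappa r$ of $x_0(t_k)$.
2. They find the least $j\ge0$ for which some earlier record $l$, of level at least $j+1$, has a time $t'$ in its $(j+1)$-core with $\|\tilde x_l(t')-\bar x\|\le R_{j+1}$. Ties are broken by a fixed rule. The new record has level $j$ and parent $l$.
3. Agent $i$ streams
$$\Delta_i(\tau)\triangleq y_i(t_k+\tau)-y_i(t'+\tau),\qquad|\tau|\le T_j,\tag{9}$$
with step $\gamma^jr$ and Lipschitz bound $c_22^jr$, where $c_2$ is a constant. Samples with $\tau\le0$ are announced at $t_k$, and the others as they become available.

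The new record is the sum of the streamed signal and the parent's approximation at $t'+\tau$. The parent covers these times because $S_{j+1}+T_j=T_{j+1}$. The new record supplies the estimate until $t_k+T_j$, when silent mode resumes.

## VI. Stability Analysis

Three lemmas are used. The first makes (3) robust to disturbances. Let $G\triangleq e^{LT}(1+\Gamma e^{LT})$.

**Lemma 1.** *Let $g\in\mathcal F$, and let $z,z':[0,T]\to\mathcal D$ satisfy $\dot z=g(z)+u$ and $\dot z'=g(z')+u'$. Then, for each $i\in\mathcal V$,*

$$\|z(T)-z'(T)\|\le G\left(\max_{[0,T]}|C_i(z-z')|+\int_0^T(\|u\|+\|u'\|)\,dt\right).$$

*Proof.* Denote the maximum by $Y$ and the integral by $U$. By Grönwall's inequality, the deviations of $z$ and $z'$ from the undisturbed solutions with the same initial states sum to at most $e^{LT}U$. Hence (3) gives $\|z(0)-z'(0)\|\le\Gamma(Y+e^{LT}U)$. Grönwall's inequality also gives $\|z(T)-z'(T)\|\le e^{LT}(\|z(0)-z'(0)\|+U)$. ∎

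For a cube $Q$, let $\operatorname{res}(Q)$ be the supremum, over intervals of length $T$, of the time that $x_0$ spends in $Q$ during the interval. The next lemma is the source of the exponent $n-1$.

**Lemma 2.** *Let $f\in\mathcal F$ and $d_{\max}\le\rho\le1$, and tile $\mathbb R^n$ with closed cubes of side $\rho$. Then*

$$\sum_Q\operatorname{res}(Q)\lesssim\rho^{1-n}\log(2/\rho).$$

*If $m\le n-2$, the logarithm can be omitted.*

*Proof.* For a cube meeting $\mathcal D$, set $v_Q\triangleq\max\{\rho,\min_{Q\cap\mathcal D}\|f\|\}$. The first claim is that

$$\operatorname{res}(Q)\lesssim\rho/v_Q.\tag{10}$$

This is immediate if $v_Q\le8\rho$. Otherwise, split an interval of length $T$ into a bounded number of pieces of length at most $1/(8L)$. In one piece, let $\xi$ be the first point of the trajectory in $Q$, and put $w\triangleq f(\xi)$. Then $\|w\|\ge v_Q\ge8d_{\max}$. For the rest of the piece, Grönwall's inequality gives

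$$\|\dot x_0-w\|\le d_{\max}+(\|w\|+d_{\max})(e^{1/8}-1)\le\|w\|/2.$$

The coordinate of $x_0$ along $w$ therefore increases at a rate of at least $\|w\|/2$. The time spent in $Q$ during the piece is at most $2\sqrt n\rho/\|w\|$, which proves (10).

Next, let $\rho\le v\lesssim1$. A solution of $\dot z=f(z)$ starting where $\|f\|\le v$ moves by at most $vTe^{LT}$ during $[0,T]$. By (3), any two such points of $\mathcal D$ satisfy

$$\|\xi-\xi'\|\le\Gamma\big(|C_1(\xi-\xi')|+2vTe^{LT}\big).$$

Partitioning $C_1\mathcal D\subset\mathbb R^m$ into cubes of side $v$ divides these points into $\lesssim v^{-m}$ sets of diameter $\lesssim v$. Thus $\lesssim v^{n-m}\rho^{-n}$ cubes have $v_Q\le v$. Summing (10) over dyadic ranges $v=2^j\rho\lesssim1$ gives

$$\sum_Q\operatorname{res}(Q)\lesssim\rho^{1-n}\sum_v v^{n-m-1}.$$

The last sum is $\lesssim\log(2/\rho)$ if $m=n-1$, and is bounded if $m\le n-2$. ∎

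The third lemma is a standard determinant argument, used for barycentric spanners in [20] and closely related to the eluder dimension [15].

**Lemma 3.** *Let $0<\eta\le B$, and let $a_k,w_k\in\mathbb R^P$, $1\le k\le K$, satisfy $\|a_k\|\le1$ and $\|w_k\|\le B$. If $|w_k^\top a_k|\ge2P\eta$ and $|w_k^\top a_l|\le\eta$ for all $l<k$, then $K\le P\log_2(B/\eta)$.*

*Proof.* Start with the standard basis scaled by $\eta/B$. At step $k$, each current basis vector has an inner product with $w_k$ of modulus at most $\eta$. Some coefficient of $a_k$ in this basis therefore has modulus at least $2$. Replace the corresponding basis vector by $a_k$, which at least doubles the absolute determinant. Hadamard's inequality then gives $2^K(\eta/B)^P\le1$. ∎

**Theorem 1.** *Suppose Assumptions 1–6 hold. There are constants $c_0,\varepsilon_0$ such that, if $\varepsilon\le\varepsilon_0$ and $d_{\max}\le c_0\varepsilon$, the observer of Section V-A achieves (4), and its total number of broadcasts on $[0,\infty)$ is*

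$$\lesssim\varepsilon^{-p}\log^3(1/\varepsilon),$$

*with $p$ given by (1). Each broadcast has $\lesssim\varepsilon^{-1}\log(1/\varepsilon)$ bits.*

*Proof.* The packet size follows from the construction.

*Accuracy.* For $g=f$, the left side of (5) is at most $3\delta+L(L+1)h+L\delta h\le b\delta$. Thus $f$ is always consistent, and $x_0(t)\in\mathcal X_i(t)$. By (7), the error at each tick is at most $\varepsilon/2$. It grows by at most $(L+1)\delta\le\varepsilon/2$ before the next tick when $c_0$ is small. This proves (4).

*Each event exposes a model error.* Let event $k$ be called at time $t_k$, and put $I_k\triangleq[t_k-T,t_k]$. By (7), there are a model $g_k$, consistent with all earlier events, and a curve $z$ satisfying (6) with $g=g_k$, such that $\|z(t_k)-x_0(t_k)\|>\varepsilon/4$. Let $\tilde f_k\triangleq g_k-f$. The true state satisfies

$$\dot x_0=g_k(x_0)-\tilde f_k(x_0)+d.$$

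Apply Lemma 1 with the model $g_k$. If $2GT\delta\le\varepsilon/8$, it gives

$$\int_{I_k}\|\tilde f_k(x_0(t))\|\,dt\ge\frac{\varepsilon}{8G}.\tag{11}$$

On the other hand, $\|\tilde f_k\|\le2b\delta$ at the input point of every earlier instance of (5). Every state in an earlier window lies within $(L+2)\delta$ of such a point, and $\tilde f_k$ is $2L$-Lipschitz. Hence

$$\|\tilde f_k(x_0(t))\|\le4b\delta\qquad\forall t\in I_l,\ l<k.\tag{12}$$

*Each cube exposes few errors.* Let $\lambda_0\triangleq\varepsilon/(16GT)$, and take $\varepsilon_0\le1/2$ so that $\lambda_0\le1$. Let $P$ be the number of monomials in $n$ variables of degree less than $s$. For $\lambda\in[\lambda_0,1]$, set

$$\eta\triangleq\frac{\lambda}{4P\sqrt n},\qquad\rho\triangleq a\lambda^{1/s},$$

where the constant $a\le1$ is small enough that $2L(\sqrt n\rho)^s\le\eta/2$. Then take $c_0$ small enough that $4b\delta\le\eta/2$ and $\delta\le\rho$ for all such $\lambda$.

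Tile $\mathbb R^n$ with cubes of side $\rho$. Say that event $k$ *hits* $Q$ at height $\lambda$ if some point $\xi_k\in Q\cap x_0(I_k)$ satisfies $\|\tilde f_k(\xi_k)\|>\lambda$. For each event hitting $Q$, choose a component of $\tilde f_k$ whose modulus at $\xi_k$ exceeds $\lambda/\sqrt n=4P\eta$. Its Taylor polynomial of degree $s-1$ at the center of $Q$ has bounded coefficients and approximates it on $Q$ to within $\eta/2$.

This polynomial has modulus at least $2P\eta$ at $\xi_k$. By (12), it has modulus at most $\eta$ at the points $\xi_l$ of earlier hits. Lemma 3, applied to the normalized monomial vectors and the coefficient vectors, shows that

$$\text{each cube is hit at height }\lambda\text{ by }\lesssim\log(1/\varepsilon)\text{ events.}\tag{13}$$

*Counting.* Let $\lambda_*\triangleq\lambda_0^{s/(s+1)}$. At this height, $\lesssim\varepsilon^{-n/(s+1)}$ cubes meet $\mathcal D$. By (13), the number of events for which $\|\tilde f_k(x_0)\|$ exceeds $\lambda_*$ somewhere on $I_k$ is $\lesssim\varepsilon^{-n/(s+1)}\log(1/\varepsilon)$.

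For any other event, let $E_k(\lambda)$ be the measure of $\{t\in I_k:\|\tilde f_k(x_0(t))\|>\lambda\}$. Values of the integrand up to $\lambda_0$ contribute at most $\varepsilon/(16G)$ to (11). Therefore,

$$\frac{\varepsilon}{16G}\le\sum_\lambda2\lambda E_k(\lambda),$$

where $\lambda$ runs over the numbers $2^j\lambda_0\le\lambda_*$, $j\geq0$. By (13) and Lemma 2,

$$\sum_kE_k(\lambda)\lesssim\log(1/\varepsilon)\sum_Q\operatorname{res}(Q)\lesssim\lambda^{-(n-1)/s}\log^2(1/\varepsilon).$$

The number of these events is consequently

$$\lesssim\varepsilon^{-1}\log^2(1/\varepsilon)\sum_\lambda\lambda^{1-(n-1)/s}.$$

The sum has $\lesssim\log(1/\varepsilon)$ terms. Each is bounded by the larger of the values at $\lambda_0$ and $\lambda_*$, which are of order $\varepsilon^{1-(n-1)/s}$ and $\varepsilon^{1-n/(s+1)}$. Since an event requires a bounded number of broadcasts, the result follows. ∎

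If the inner layers of a DNN already provide good features, the same observer needs far fewer events.

**Corollary 1.** *Let $\phi:\mathcal D\to\mathbb R^P$ be known, with $\|\phi\|\le1$, and let $\delta=c_0\varepsilon/P$ for a sufficiently small constant $c_0$. Let $\mathcal F'$ consist of the fields in $\mathcal F$ that are within $\delta$ on $\mathcal D$ of $W^\top\phi$ for some matrix with $\|W\|\le\bar w$. Suppose Assumptions 1–6 hold, $f\in\mathcal F'$, $d_{\max}\le\delta$, and $\varepsilon\le\varepsilon_0$. Then the observer of Section V-A, run with $\mathcal F'$, achieves (4) with $\lesssim P\log(2+P\bar w/\varepsilon)$ broadcasts.*

*Proof.* The derivations of (4), (11), and (12) are unchanged. By (11), there are $\xi_k\in x_0(I_k)$ and a unit vector $u_k$ with $u_k^\top\tilde f_k(\xi_k)\ge\varepsilon/(8GT)$. Let $W_k$ and $W$ be weights for $g_k$ and $f$. Set $a_k=\phi(\xi_k)$, $w_k=(W_k-W)u_k$, and $\eta=(4b+2)\delta$. Then $|w_k^\top a_l|\le\eta$ for $l<k$. For small $c_0$, also $w_k^\top a_k\ge\varepsilon/(8GT)-2\delta\ge2P\eta$. Apply Lemma 3 with $B=2\bar w+\eta$. ∎

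The packets in Theorem 1 are long. In the Lipschitz case, the whole transcript can be made as short as the optimal number of packets.

**Theorem 2.** *Suppose Assumptions 1–6 hold with $s=1$ and $m\le n-2$. There are constants $c_0,c_1,c_2,\varepsilon_0$ such that, if $\varepsilon\le\varepsilon_0$ and $d_{\max}\le c_0\varepsilon$, the observer of Section V-B ensures $\|e_i(t)\|\le\varepsilon$ for all $t\ge0$ and all $i$. It broadcasts $\lesssim\varepsilon^{-(n-1)}$ bits in total on $[0,\infty)$.*

*Proof.* Choose $c_1$ so that $(2G+13\kappa)r\le\varepsilon$. Then take $c_0$ so small that $\delta\le r$ and $8T\delta\le e^{-2LT}r$. Grönwall's inequality, in either direction of time, gives

$$\|x_0(t+\tau)-x_0(t'+\tau)\|\le e^{L|\tau|}\big(\|x_0(t)-x_0(t')\|+2\delta|\tau|\big).\tag{14}$$

*Accuracy.* Proceed by induction over the records. The claim is that a record of level $j$ approximates each output to within $2r\sum_{l\ge j}\gamma^l<13r$, and hence the state to within $13\kappa r$. This holds for record $0$.

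In silent mode, while $\mu_i(t)\le r$, Lemma 1 bounds the error by $G(r+2\delta T)+13\kappa r\le\varepsilon$. An event occurs either at the end of a recording or, by continuity of (8), at a time when every $\mu_i$ is at most $r$. In both cases all estimates are within $\varepsilon$ of the state, so the modular values in Step 1 are decoded correctly.

Record $0$ makes Step 2 succeed at $j=J-1$ at the latest. For the selected level $j$ and time $t'$,

$$\|x_0(t_k)-x_0(t')\|\le R_{j+1}+14\kappa r\le2R_{j+1}.$$

By (14) and (2), both $\Delta_i$ and its derivative are bounded by $c_22^jr$ for a constant $c_2$. Streaming is therefore valid. It adds at most $2\gamma^jr$ to the error of a parent of higher level, which completes the induction.

*Separation.* Fix $j$, and let $l<k$ be records of level at least $j$. For every $t'$ in the $j$-core of record $l$,

$$\|x_0(t_k)-x_0(t')\|\ge\tfrac34e^{-LT}2^jr.\tag{15}$$

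For $j=0$, this follows from $\mu_i(t_k)\ge r$ for the calling agent and (14). For $j\ge1$, the search in Step 2 failed at index $j-1$, so the distance exceeds $R_j-14\kappa r\ge R_j/2$.

Let $\tau,\tau'\in[0,S_j]$. The time $t_l+\tau'-\tau$ lies in the $j$-core of record $l$. Hence (14) and (15) yield

$$\|x_0(t_k+\tau)-x_0(t_l+\tau')\|\ge\tfrac12e^{-2LT}2^jr.$$

*Counting.* Tile space with cubes of side $\rho=c2^jr$. Choose the constant $c$ so that $\rho\le1$ for $j\le J$ and the diameter of a cube is less than the preceding separation. Reduce $c_0$, if necessary, so that $\delta\le cr$.

Each cube meets at most one of the arcs $x_0([t_k,t_k+S_j])$ belonging to records of level at least $j$. If there are $K_j$ such records, Lemma 2 gives

$$K_jS_j\le\sum_Q\operatorname{res}(Q)\lesssim(2^jr)^{1-n}.$$

A record of level $j<J$ uses $\lesssim2^j/\gamma^j=2^{5j/4}$ bits, including its first sample and Step 1. Since $2^J\lesssim1/\varepsilon$, record $0$ uses $\lesssim\varepsilon^{-5/4}$ bits. The total is

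$$\lesssim\varepsilon^{-5/4}+r^{1-n}\sum_{j\ge0}2^{j(5/4+1/4-(n-1))}\lesssim\varepsilon^{-(n-1)},$$

because $n\ge3$. ∎

The next theorem shows that these exponents cannot be improved. Its proof hides independent choices along a long winding trajectory, a device also used for statistical lower bounds in [21]. Here the choices are coordinate changes that one agent cannot see.

**Theorem 3.** *Fix the network, the output matrices, $s$, $T$, and a compact set $\mathcal D$ with nonempty interior. There are $L_0,\Gamma_0,c,\varepsilon_0>0$ such that the following holds for $L\ge L_0$, $\Gamma\ge\Gamma_0$, and $\varepsilon\le\varepsilon_0$. Every observer that achieves (4) for all $f\in\mathcal F$ and all undisturbed trajectories in $\mathcal D$ makes at least $c\varepsilon^{-p}$ broadcasts on one of them. Packets may contain arbitrary real-valued data, and event times may carry information.*

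*Proof.* Translate so that $0$ is interior to $\mathcal D$. In this proof, implied constants do not depend on $L$ or $\Gamma$.

*An observable periodic flow.* Let $A_0$ be a real matrix with the simple eigenvalues $\pm2\pi j\sqrt{-1}$, $1\le j\le\lfloor n/2\rfloor$, together with $0$ if $n$ is odd. For a nonzero row $c_i^\top$ of $C_i$, observability of $(A_0,c_i^\top S)$ is the nonvanishing of a nonzero polynomial in $S$. Thus some invertible $S$ makes every pair $(A,C_i)$ observable, where $A\triangleq SA_0S^{-1}$.

The field $A\xi$ satisfies (3). By Grönwall's inequality, there is a $\Gamma_0$ for which (3) also holds for every perturbation of $A\xi$ with a sufficiently small Lipschitz constant. All perturbations below are bounded and supported in $\mathcal D$. The fields can therefore be cut off outside a fixed large ball without affecting solutions from $\mathcal D$ on $[0,T]$.

Since $e^A=I$, a small orbit of minimal period one has a neighborhood in the interior of $\mathcal D$ of the form $\mathbb T^1\times(\text{disc})$, on which the flow rotates the first factor. The $(n-1)$-dimensional disc contains an embedded copy of $\mathbb T^{n-2}\times(-1,2)$. This gives coordinates $\alpha\in\mathbb T^{n-1}\times(-1,2)$ on an open subset of $\mathcal D$ in which $A\xi=\partial/\partial\alpha_1$.

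*A long trajectory.* Let $\chi$ be smooth, compactly supported in $(-1,2)$, and equal to one on $[-1/2,3/2]$. For a large integer $M$, define

$$f_M\triangleq A\xi+\chi(\alpha_n)\sum_{j=2}^nM^{1-j}\frac{\partial}{\partial\alpha_j}.$$

The added field has $C^s$ norm $\lesssim1/M$. The solution $z(t)$ from $\alpha=0$ remains in the coordinate region forever. For $0\le t\le M^{n-1}$, its coordinates are $\alpha(t)=(t,t/M,\dots,t/M^{n-1})$.

The map $(t,u)\mapsto\alpha(t)+(0,u)$ is injective for $0\le t\le M^{n-1}$ and $u=(u_2,\dots,u_n)$ with $|u_j|<1/(4M)$. Indeed, if two images agree, their times differ by an integer $k$. For $2\le j\le n-1$, the number $k/M^{j-1}$ is then within $1/(2M)$ of an integer. Inductively, $M^{j-1}$ divides $k$. Finally, $k/M^{n-1}$ is a multiple of $1/M$ of modulus less than $1/(2M)$, so $k=0$.

Thus $(t,u)$ are coordinates on a tube around $z$, in which $f_M=\partial_t$. Locally, the coordinate changes have derivatives bounded uniformly in $M$.

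*Hidden coordinate changes.* Let $\beta$ be smooth and supported in $(-1/2,1/2)$, with $0\le\beta\le1$ and $\beta(0)=1$. Take $\ell\in\{1,1/M\}$, and choose times $t_1<\dots<t_K$, spaced by $\ell$, in $[T+1,M^{n-1}-1]$. For large $M$, one can take $K\ge M^{n-1}/(2\ell)$. Given signs $\omega\in\{-1,1\}^K$, define on the tube

$$\theta_\omega(t,u)\triangleq2\varepsilon\sum_{k=1}^K\omega_k\,\beta\!\left(\frac{t-t_k}{\ell}\right)\prod_{j=2}^n\beta(2Mu_j),$$

and extend it by zero. The summands have disjoint supports, so

$$\|\theta_\omega\|_{C^s}+\|\partial_t\theta_\omega\|_{C^s}\lesssim\vartheta\triangleq\varepsilon M^s/\ell.$$

Choose a unit vector $v\in\ker C_1$, and set $\psi_\omega(\xi)\triangleq\xi+\theta_\omega(\xi)v$. For small $\vartheta$, this is a diffeomorphism that preserves the tube and is the identity outside it. Its inverse has bounded derivatives of orders $1,\dots,s$. The transformed field $f_\omega$ satisfies

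$$f_\omega(\psi_\omega(\xi))-A\psi_\omega(\xi)=f_M(\xi)-A\xi+(\partial_t\theta_\omega)(\xi)v-\theta_\omega(\xi)Av.$$

It is therefore a perturbation of $A\xi$ with $C^s$ norm $\lesssim\vartheta+1/M$. There are fixed $L_0$ and $\vartheta_0>0$ such that, after the cutoff, $f_\omega\in\mathcal F$ whenever $\vartheta\le\vartheta_0$ and $M$ is large. Its trajectory $x_\omega\triangleq\psi_\omega(z)$ remains in $\mathcal D$ and obeys

$$x_\omega(t)=z(t)+2\varepsilon\omega_k\,\beta\!\left(\frac{t-t_k}{\ell}\right)v,\qquad|t-t_k|\le\ell/2.$$

*Forcing broadcasts.* The output of agent 1 does not depend on $\omega$. Suppose $\omega_1,\dots,\omega_{k-1}$ have been fixed. The two choices of $\omega_k$ give identical runs up to time $t_k-\ell/2$, and states that are $4\varepsilon$ apart at $t_k$. If neither run had a broadcast in $(t_k-\ell/2,t_k]$, agent 1 would produce the same estimate in both, contradicting (4).

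Choose a sign that causes a broadcast. Later signs do not alter this part of the run, so induction gives at least $K$ broadcasts.

With $\ell=1$ and $M=\lfloor(\vartheta_0/\varepsilon)^{1/s}\rfloor$, the count is of order $\varepsilon^{-(n-1)/s}$. With $\ell=1/M$ and $M=\lfloor(\vartheta_0/\varepsilon)^{1/(s+1)}\rfloor$, it is of order $\varepsilon^{-n/(s+1)}$. Taking the larger proves the theorem. ∎

**Remark 2.** The restriction on $d_{\max}$ is necessary up to a constant factor. Suppose an undisturbed trajectory stays at least $2\varepsilon$ inside $\mathcal D$. Adding $\pm2\varepsilon\beta(t-k)v$ around each integer $k>T$ requires a disturbance of at most $2\varepsilon(L+\max|\beta'|)$. If such disturbances are allowed, the last argument forces one broadcast per unit time, even when $f$ is known.

The preceding observers use the bounds that define $\mathcal F$. If only an ultimate bound is required, these can be dispensed with at an arbitrarily small cost in communication.

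**Theorem 4.** *Let $B(t)\ge0$ be any nondecreasing, unbounded function. There is an observer, depending only on $B$, the graph, and the output matrices, that broadcasts at most $B(t)$ bits on $[0,t]$ for every $t$. Whenever Assumptions 1–6 hold for some values of their parameters, it ensures*

$$\limsup_{t\to\infty}\|e_i(t)\|\le2GT\,d_{\max}\qquad\forall i\in\mathcal V.$$

*In particular, the errors converge to zero if $d=0$.*

*Proof.* In stage $k=1,2,\dots$, which begins no earlier than time $k$, the agents announce their outputs at the times $l/k$, $0\le l\le k^2$, to within $1/k$. They use self-delimiting strings, sent one bit at a time on a schedule sparse enough to respect $B$. Every stage ends because $B$ is unbounded.

Extend $y_i$ by $y_i(0)$ to negative times, and define the metric

$$D_i(t,t')\triangleq\left|\frac1{1+t}-\frac1{1+t'}\right|+\sum_{q\ge1}2^{-q}\min\Big\{1,\max_{\tau\in[0,q]}|y_i(t-\tau)-y_i(t'-\tau)|\Big\}.$$

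Agent $i$ outputs the announced state at the time $t'$ of the last completed stage that minimizes $D_i(t,t')$.

The signal $y_i$ is bounded and Lipschitz. Thus $D_i$ is continuous, and $[0,\infty)$ is totally bounded in this metric by the Arzelà–Ascoli theorem. The announced times therefore become uniformly dense, and $D_i(t,t')\to0$ as $t\to\infty$. It follows that $t'\to\infty$ and that the two output windows of length $T$ approach each other. Lemma 1 gives

$$\|x_0(t)-x_0(t')\|\le2GTd_{\max}+o(1),$$

and the rounding error tends to zero. ∎

## VII. Analytical Examples

This section contains no simulations. It shows that Assumption 6 is typical and that a bound on its gain is needed for stopping.

### A. Almost Every Smooth System

The following is a version, for prescribed linear outputs, of the generic observability results in [8]–[10]. It uses the same transversality method.

**Proposition 1.** *Let $f$ be $C^\infty$, let $\mathcal D$ be compact, and let every $C_i$ be nonzero. For almost every polynomial vector field $q$ of degree at most $4n+3$, the field $g=f+q$, smoothly cut off outside a neighborhood of $\mathcal D$, satisfies Assumption 6 for every $T>0$ with some $\Gamma$.*

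*Proof.* It suffices to treat one nonzero row $c^\top$ of one $C_i$. Set $k\triangleq2n+1$, and let $u_j(\xi)$, $0\le j\le k$, be the $j$th time derivative of $c^\top\varphi^g_t(\xi)$ at $t=0$. Varying $q$ prescribes arbitrarily the derivatives of $g$ up to order $k$ at any two distinct points.

For $j\ge1$, the highest-order terms of $u_j$ and $Du_j\,v$ are

$$c^\top D^{j-1}g[g,\dots,g]\qquad\text{and}\qquad c^\top D^jg[v,g,\dots,g].$$

Where $g(\xi)\ne0$ and $v\ne0$, these are nonzero linear functions of the highest derivative. By this triangular structure, each of $(u_j(\xi))_{j=1}^k$ and $(Du_j(\xi)v)_{j=1}^k$ is a submersion in the derivatives of $g$ at $\xi$.

The map $u\triangleq(u_0,\dots,u_k)$ can fail to be an injective immersion in four ways.

1. $u(\xi)=u(\xi')$, with $\xi\ne\xi'$ and $g(\xi)\ne0$. This imposes $k$ independent conditions on $(q,\xi,\xi')$, and $k>2n$.
2. $g(\xi)=g(\xi')=0$ and $c^\top\xi=c^\top\xi'$, with $\xi\ne\xi'$. This imposes $2n+1$ independent conditions.
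3. $Du(\xi)v=0$ for a unit vector $v$, with $g(\xi)\ne0$. This imposes $k>2n-1$ independent conditions on $(q,\xi,v)$.
4. $g(\xi)=0$ and $Du(\xi)$ is not injective. Then $(Dg(\xi),c^\top)$ is unobservable, so the condition on $(q,\xi)$ has codimension at least $n+1$.

In each case, the codimension exceeds the number of variables other than $q$. The exceptional $q$ therefore form a null set.

For any other $q$, suppose (3) fails for every $\Gamma$. There are then pairs $\xi_l\ne\xi_l'$ in $\mathcal D$ whose output distance divided by $\|\xi_l-\xi_l'\|$ tends to zero. Along a subsequence, both points converge, and their limits agree because $u$ is injective. Along a further subsequence, their normalized difference converges to a unit vector $v$. At the common limit $\xi$, one has $c^\top D\varphi^g_t(\xi)v=0$ on $[0,T]$, contradicting the injectivity of $Du(\xi)$. ∎

Since horseshoes persist under small perturbations, the systems covered by Theorem 1 include chaotic ones.

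### B. A Network That Cannot Stop

Consider two adjacent agents, with $x_0=(b_1,w_1,b_2,w_2)$ and $y_i=(b_i,w_i)$. The next argument combines the rectangle property of communication protocols [22] with the locking argument of inductive inference [23].

**Proposition 2.** *For this network, there is a family of undisturbed systems satisfying Assumptions 1–6 with $s=1$, common $L$ and $T$, and sets $\mathcal D\subset[0,1]^4$, but with no common $\Gamma$, that has the following property. Any single observer that achieves $\limsup_{t\to\infty}\|e_i(t)\|<1/2$ for both agents on the whole family makes infinitely many broadcasts on a member with $\Gamma=2$.*

*Proof.* Consider

$$\dot b_i=-b_i^2,\qquad\dot w_i=g_i(b_i),\qquad b_i(0)=1,\quad w_i(0)=0,$$

cut off outside a neighborhood of the unit cube. Then $b_i(t)=1/(1+t)$. Let $\mathcal D$ be the closure of the trajectory.

A *switch* is a 1-Lipschitz function $g$ of one sign, supported in a compact subinterval of $(0,1)$, with $\int g(b)b^{-2}\,db=\pm1$. It changes $w_i$ monotonically by $\pm1$. Switches exist with supports arbitrarily close to zero, because $\int_0 b^{-1}db$ diverges. A *profile* is a finite or infinite sum of switches on successive disjoint intervals, with alternating signs beginning with a positive one. Profiles are 1-Lipschitz and keep $w_i$ in $[0,1]$.

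The family consists of the pairs $(g_1,g_2)$ of profiles that are either equal or both finite. If they are equal, $y_1=y_2$ on $\mathcal D$, and (3) holds with $\Gamma=2$. If both are finite, $\mathcal D$ is a Lipschitz graph over $b\in[0,1]$, and (3) holds with some $\Gamma$.

Suppose the observer makes finitely many broadcasts for every equal pair. Start with $g^0=0$. Given $g^k$, choose $t_k\ge k$ later than its last switch and later than every broadcast in the run $(g^k,g^k)$. Obtain $g^{k+1}$ by adding a switch after $t_k$.

The run $(g^{k+1},g^{k+1})$ must contain a broadcast after $t_k$. Otherwise, in the mixed run $(g^k,g^{k+1})$, each agent would have the same information as in a run that is silent after $t_k$, so neither could be the first to broadcast. Agent 1 would then give identical estimates in the runs $(g^k,g^k)$ and $(g^k,g^{k+1})$. The limits of $w_2$ in these runs differ by one, contradicting the error bound.

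The limiting profile produces the same run as $g^{k+1}$ up to time $t_{k+1}$. Its equal pair therefore has a broadcast in every interval $(t_k,t_{k+1})$, a contradiction. ∎

## VIII. Conclusion

A sensor network can learn to track an unknown bounded nonlinear system with finitely many broadcasts, provided that the sensors jointly cover the state, each agent satisfies an observability inequality with a known gain, and the disturbance is small relative to the tolerance. For sufficiently large classes of systems, the optimal exponent of the total number of broadcasts is $\max\{(n-1)/s,\,n/(s+1)\}$. For Lipschitz dynamics with $m\le n-2$, the optimal order is attained in bits. Without a bound on the gain, communication can grow arbitrarily slowly, but it cannot always end.

The analysis assumes exact measurements and instantaneous communication, and its constants deteriorate as observability becomes weak. Further work could remove the logarithmic gap in Theorem 1, determine the optimal number of bits for $s>1$, and account for measurement noise and delay. It also remains to implement trigger (7) efficiently with a DNN whose inner layers are learned online.

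## References

[1] F. M. Zegers, R. Sun, G. Chowdhary, and W. E. Dixon, "Distributed state estimation with deep neural networks for uncertain nonlinear systems under event-triggered communication," arXiv:2202.01842, 2022.

[2] T. D. Vu, M. N. Bach, P. V. Nguyen, and M. Doan, "Distributed adaptive neural interval observers for unknown nonlinear systems," arXiv:2610.00802, 2026.

[3] Z. Yang, X. Dai, Z. Yin, H. Zhao, Z. Li, and C. C. Chan, "COIN-GP: Cooperative online learning in networked distributed systems with partial measurements via Gaussian process regression," arXiv:2609.20598, 2026.

[4] F. Solowjow and S. Trimpe, "Event-triggered learning," *Automatica*, vol. 117, 2020.

[5] J. Umlauft and S. Hirche, "Feedback linearization based on Gaussian processes with event-triggered online learning," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[6] A. Matveev and A. Pogromsky, "Observation of nonlinear systems via finite capacity channels: Constructive data rate limits," *Automatica*, vol. 70, 2016.

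[7] B. Han, V. Kostina, and B. Hassibi, "Quantized online LQR," arXiv:2604.11930, 2026.

[8] F. Takens, "Detecting strange attractors in turbulence," in *Dynamical Systems and Turbulence*, Lecture Notes in Mathematics, vol. 898, Springer, 1981.

[9] D. Aeyels, "Generic observability of differentiable systems," *SIAM J. Control Optim.*, vol. 19, 1981.

[10] T. Sauer, J. A. Yorke, and M. Casdagli, "Embedology," *J. Stat. Phys.*, vol. 65, 1991.

[11] Z. Lu, J. Pathak, B. Hunt, M. Girvan, R. Brockett, and E. Ott, "Reservoir observers: Model-free inference of unmeasured variables in chaotic systems," *Chaos*, vol. 27, 2017.

[12] C. Novara, F. Ruiz, and M. Milanese, "Direct filtering: A new approach to optimal filter design for nonlinear systems," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[13] V. Andrieu, P. Bernard, L. Brivadis, L. Praly, and C. Wolf, "Provable state estimation with recurrent models," arXiv:2611.09217, 2026.

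[14] L. Li, M. L. Littman, T. J. Walsh, and A. L. Strehl, "Knows what it knows: A framework for self-aware learning," *Mach. Learn.*, vol. 82, 2011.

[15] D. Russo and B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," in *Adv. Neural Inf. Process. Syst.*, 2013.

[16] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, vol. 14, 1959.

[17] M. Milanese and C. Novara, "Set membership identification of nonlinear systems," *Automatica*, vol. 40, 2004.

[18] E. N. Lorenz, "Atmospheric predictability as revealed by naturally occurring analogues," *J. Atmos. Sci.*, vol. 26, 1969.

[19] A. Beygelzimer, S. Kakade, and J. Langford, "Cover trees for nearest neighbor," in *Proc. Int. Conf. Mach. Learn.*, 2006.

[20] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. Syst. Sci.*, vol. 74, 2008.

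[21] C. Schötz and M. Siebert, "Lower bounds for nonparametric estimation of ordinary differential equations," arXiv:2407.14993, 2024.

[22] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge University Press, 1997.

[23] L. Blum and M. Blum, "Toward a mathematical theory of inductive inference," *Inf. Control*, vol. 28, 1975.
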